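\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\qA}{\dot{\mathcal A}}
\newcommand{\qB}{\dot{\mathcal B}}
\newcommand{\qE}{\dot{\mathcal E}}
\newcommand{\qF}{\dot{\mathcal F}}
\newcommand{\qG}{\dot{\mathcal G}}
\newcommand{\qQ}{\dot{\mathbf Q}}
\newcommand{\qZ}{\dot{\mathbf Z}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Stable Partition Rank Theorem and Transform-Free UTV Approximation
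of Quaternion Tensors of Any Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SVD and the UTV decomposition of a quaternion tensor of order $N\ge3$ are computed slice by slice after a transform in $d=N-2$ modes. The best accuracy at a given rank depends on that transform. We determine this accuracy in the Frobenius norm, up to factors in rank and error that depend only on $N$, for most unitary transforms. It is the accuracy of a model that contains no transform, a sum of $2^d$ low-rank unfoldings. For each tensor and rank, the exceptional transforms have Haar measure at most $2^{-I}$, where $I$ is the length of the shortest transformed mode. The proof rests on a stability theorem. If a complex matrix of $d$-linear forms is within root mean square distance $t$ of rank $K$ at a Gaussian point, then its coefficient tensor is within distance $Ct$ of partition rank $(2^d+\beta)K$. Here $C$ depends only on $d$ and $\beta>0$, and the factor $2^d$ cannot be lowered. The stability theorem holds in the Frobenius norm and in the spectral norm, taken over all $2^d$ unfoldings. The error constants are large, and specially chosen transforms can do better than the transform-free model.
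\end{abstract}

\section{Introduction}

A color video can be stored as a third-order quaternion tensor, and data with further axes give tensors of higher order. Miao and Kou \cite{MK} approximate such tensors by applying a transform along every mode after the second and truncating the SVD of each frontal slice. This is the TQt-SVD, and the associated rank is the TQt-rank. Yang, Miao, Jiang, Zhang and Kou \cite{Y} replace the slice SVDs by cheaper UTV factorizations and by randomized versions of them, for tensors of any order $N$.

The error bounds in \cite{Y} are expressed through the singular values of the transformed slices. The optimality theorems for tubal SVDs \cite{KHAN,Mor} likewise treat one transform at a time. Neither says for which tensors these singular values are small. Since the transform is a free parameter, this leaves a basic question. How much of the compression is a property of the tensor itself, and how much is due to the choice of transform?

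For exact rank there is an algebraic answer. A transformed slice is a matrix that depends linearly on one row from each of the $d=N-2$ transforms. When $d=1$, a theorem of Flanders \cite{Fl} shows that a linear space of matrices of rank at most $K$ is covered by $K$ fixed row directions and $K$ fixed column directions. When $d\ge2$, fixed directions no longer suffice. The correct notion is a form of the partition rank \cite{Na}, and Moshkovitz and Zhu \cite{MZ} proved that it is equivalent to the generic rank of a matrix of multilinear forms. Related results appear in \cite{CM,CY}. These theorems give no bound when the slices are only close to rank $K$. Their construction divides by a pivot block, which may be arbitrarily ill conditioned.

The closest analytic results are the noncommutative Khintchine inequalities. They compare norms of a random matrix series with norms of the unfoldings of its coefficients. See \cite{LPP} for Schatten exponent $1$, \cite{PR} for exponents below $1$, \cite{Ca} for interpolation spaces, and \cite{HP} for multilinear series. Such norms include the $K$ largest singular values. Low-rank approximation needs a bound that ignores these values, however large they are.

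We prove such a bound for every order. The contributions are the following.
\begin{itemize}
\item A complex matrix of $d$-linear forms that is close to rank $K$ at Gaussian points is close to partition rank $(2^d+\beta)K$ (Theorem \ref{t:core}). The loss in distance depends only on $d$ and $\beta$. It does not depend on the dimensions, on $K$, or on any gap or condition number. The factor $2^d$ is optimal.
\item For a given quaternion tensor and rank, and for all but a fraction $2^{-I}$ of the unitary transforms, the TQt-SVD error is equivalent to the error of a sum of $2^d$ truncated matrix UTV factorizations (Theorem \ref{t:main}). Here $I$ is the length of the shortest transformed mode, and the equivalence loses factors depending on $N$ in rank and error.
\item The lower bound persists near every fixed transform, such as the cosine transform used in \cite{Y}. A random perturbation of size $\eta$ costs a factor $\eta^{-d}$ (Theorem \ref{t:pert}). At rank $e^{C/\delta}K$, the transform-free model comes within a factor $1+\delta$ of the mean squared TQt-SVD error (Theorem \ref{t:sharp}).
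\end{itemize}

The proof combines two randomized reductions. The first is the differential Schur complement of \cite{MZ}, which is used in \cite{MZ,CY} to lower exact ranks. We analyze it by a subharmonicity argument in which the large singular values cancel. The second reduces the norm of a tensor by any prescribed factor, while the numerical rank of its slices grows only by a fixed factor. Its hierarchy of thresholds is in the spirit of polynomial regularity lemmas such as \cite{DS}, and the passage between scales is in the spirit of Pisier's extrapolation \cite{Pi}. The resulting constants are very large, so we do not propose these reductions as practical algorithms.

Section \ref{s:prelim} fixes notation and Section \ref{s:main} states the theorems. Section \ref{s:alg} describes the two reductions, which are analyzed in Section \ref{s:analysis}. Section \ref{s:ex} gives examples and Section \ref{s:concl} concludes. Two probabilistic propositions are proved in the Appendix.

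\section{Notations and preliminaries}\label{s:prelim}

\subsection{Notations}
All tensors have size $I_1\times\cdots\times I_N$ with $N\ge3$. Quaternion tensors carry a dot, and plain capitals denote complex tensors or matrices. We write
\[
d=N-2,\qquad q=2^d,\qquad J=I_3\cdots I_N,\qquad I=\min(I_3,\dots,I_N).
\]
The letters $S,T$ denote subsets of $\{3,\dots,N\}$, and complements are taken in this set. Unless other parameters are indicated, $C$ is a constant that depends only on $N$ and may change from line to line.

The unfolding $A_{[S]}$ is the matrix with row index $(i_1,i_S)$ and column index $(i_2,i_{S^c})$. Besides the Frobenius norm we use
\[
\|A\|_2=\max_S\|A_{[S]}\|_2 .
\]
The same definitions apply to quaternion tensors. The symbol $\bullet$ stands for either $2$ or $F$.

For a matrix $M$ and real $k\ge0$, let $\dist_\bullet(M,k)$ be the distance from $M$ to the matrices of rank at most $k$. Nearest matrices are always chosen measurably. We have
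\begin{equation}\label{e:sub}
\dist_\bullet(M+M',k+k')\le\dist_\bullet(M,k)+\dist_\bullet(M',k'),
\qquad \dist_2(M,k)\le\|M\|_F/\sqrt k .
\end{equation}

\subsection{Preliminary of quaternion tensors}
We refer to \cite{Zh} for the quaternion SVD. For vectors $\xi_n\in\mathbb H^{I_n}$, $3\le n\le N$, put
\[
\qA(\xi)=\sum_{i_3,\dots,i_N}\xi_N(i_N)\cdots\xi_3(i_3)\,\qA(:,:,i_3,\dots,i_N).
\]
A transform is a list $\qQ=(\qQ_3,\dots,\qQ_N)$ of square quaternion matrices, acting from the left. The frontal slice of $\qA\times_3\qQ_3\cdots\times_N\qQ_N$ with index $j=(j_3,\dots,j_N)$ is $\widehat{\mathbf A}_j=\qA(\xi)$, where $\xi_n$ is row $j_n$ of $\qQ_n$. An invertible transform is undone in the reverse order of the modes. The TQt-rank is the largest rank of these $J$ slices. Define
\[
e_\bullet(\qA,K;\qQ)=\Big(\sum_j\dist_\bullet(\widehat{\mathbf A}_j,K)^2\Big)^{1/2}.
\]
If every $\qQ_n$ is unitary, the transform preserves the Frobenius norm. Then $e_F$ is the error of the truncated TQt-SVD, which no approximation of TQt-rank $K$ can improve, and $e_2$ is the $(K+1)$st tensor singular value of \cite{MK,Y}.

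\subsection{Preliminary of matrices of multilinear forms}
A complex tensor $A$ is identified with the matrix of $d$-linear forms
\[
A(x)=\sum_{i_3,\dots,i_N}x_3(i_3)\cdots x_N(i_N)A(:,:,i_3,\dots,i_N).
\]
A \emph{Gaussian point} $g=(g_3,\dots,g_N)$ has independent standard complex Gaussian coordinates, so $\E\|A(g)\|_F^2=\|A\|_F^2$. We put
\[
s_\bullet(A,k)=\big(\E\dist_\bullet(A(g),k)^2\big)^{1/2}.
\]

We also use the \emph{box inequality}. Let $z=(z_3,\dots,z_N)$ have independent components, and let $z'$ be an independent copy. For a measurable set $\Omega$, $d$ applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{e:box}
\Prob\{(z_S,z'_{S^c})\in\Omega\text{ for all }S\}\ge\Prob\{z\in\Omega\}^q .
\end{equation}

\section{Transform-free quaternion UTV decompositions}\label{s:main}

\begin{definition}
A \emph{split term} is a tensor with entries $u(i_1,i_S)v(i_2,i_{S^c})$ for some $S$. The \emph{partition rank} $\pr(B)$ is the least number of split terms with sum $B$. For real $r\ge0$, the transform-free error is
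\[
\rho_\bullet(A,r)=\inf\{\|A-B\|_\bullet:\pr(B)\le r\}.
\]
The factors $u,v$ are complex for complex tensors and quaternion for quaternion tensors.
\end{definition}

As in \cite{MZ}, the first two modes always lie on opposite sides of a split. Grouping the terms by $S$ shows that $\pr(\qB)\le r$ exactly when
\[
\qB=\sum_S\qB^S,\qquad (\qB^S)_{[S]}=\dot{\mathbf U}_S\dot{\mathbf T}_S\dot{\mathbf V}_S^H,
\]
where $\dot{\mathbf U}_S,\dot{\mathbf V}_S$ have orthonormal columns and the triangular matrices $\dot{\mathbf T}_S$ have total order at most $r$. A split term is stored in at most $(I_1+I_2)J$ quaternions, which is the cost of one term of a TQt-SVD.

\begin{lemma}\label{l:easy}
Under every transform, the slices of $\qB$ have rank at most $4^{d+1}\pr(\qB)$. Hence $e_F(\qA,K;\qQ)\le\rho_F(\qA,4^{-d-1}K)$ for every unitary transform.
\end{lemma}
\begin{proof}
In a slice of a split term, expand $\xi_3,\dots,\xi_N$ and $u$ into their four real components. Real numbers commute with quaternions, so each of the $4^{d+1}$ resulting matrices is a column times a row.
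\end{proof}

The next theorem is a converse for most transforms.

\begin{theorem}\label{t:main}
For each $N\ge3$ there is a constant $C$ with the following property. Let $\qA$ be a quaternion tensor of order $N$, let $K\ge1$ be an integer, and let $\qQ_3,\dots,\qQ_N$ be independent Haar distributed quaternion unitary matrices. With probability at least $1-2^{-I}$,
\[
C^{-1}\rho_F(\qA,CK)\le e_F(\qA,K;\qQ)\le\rho_F(\qA,K/C).
\]
With probability at least $1-2^{-I}$, also $\rho_2(\qA,CK)\le C\,e_2(\qA,K;\qQ)$.
\end{theorem}

\begin{theorem}\label{t:pert}
Let $\qA$ and $K$ be as above. Let $\qQ_n=\qQ_n^\circ+\eta\qZ_n$, where the $\qQ^\circ_n$ are fixed, $\eta>0$, and the $\qZ_n$ are independent Haar quaternion unitary matrices. For each $\bullet\in\{2,F\}$, with probability at least $1-2^{-I}$,
\[
\rho_\bullet(\qA,CK)\le C\eta^{-d}e_\bullet(\qA,K;\qQ).
\]
\end{theorem}

If the $\qQ_n^\circ$ are unitary and $\eta\le1/2$, then $e_F$ is within a factor $2^d$ of the least error at TQt-rank $K$. Thus compression that survives a random perturbation of the transform is always explained, up to the stated factors, by low partition rank.

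\begin{theorem}\label{t:sharp}
In the setting of Theorem \ref{t:main}, for $0<\delta\le1$,
\[
\rho_F(\qA,e^{C/\delta}K)^2\le(1+\delta)\,\E\,e_F(\qA,K;\qQ)^2 .
\]
\end{theorem}

All three theorems follow from our central result, which concerns complex tensors.

\begin{theorem}[Stability of the partition rank]\label{t:core}
For $d\ge1$ and $0<\beta\le1$ there is a constant $C(d,\beta)$ such that
\[
\rho_\bullet\big(A,(2^d+\beta)K\big)\le C(d,\beta)\,s_\bullet(A,K)
\]
for every complex tensor $A$ of order $d+2$, every integer $K\ge1$, and $\bullet\in\{2,F\}$.
\end{theorem}

\begin{remark}
Since $\rank B(x)\le\pr(B)$, we have
\begin{equation}\label{e:shift}
s_\bullet(A+B,k+\pr(B))\le s_\bullet(A,k).
\end{equation}
In particular $s_F(A,r)\le\rho_F(A,r)$, so the Frobenius estimate is two-sided. Example \ref{x:opt} shows that $2^d$ cannot be replaced by a smaller number.
\end{remark}

\section{Randomized reductions}\label{s:alg}

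\subsection{Elimination at a random slice}
Algorithm \ref{a:schur} takes the leading singular subspaces of one random slice as a pivot. For $y\in\mathbb C^d$ we write $yx=(y_3x_3,\dots,y_Nx_N)$, and $\partial_S$ is the mixed derivative in the variables $y_n$, $n\in S$, at $y=0$.

\begin{algorithm}[htbp]
\caption{Randomized Schur step}\label{a:schur}
\begin{algorithmic}[1]
\REQUIRE A complex tensor $A$, an integer $K\ge1$, and $t>0$.
\STATE Draw a Gaussian point $p$. Change orthonormal bases in the first two modes so that $A(p)$ is diagonal with nonnegative, nonincreasing entries.
\STATE Let $k$ be the smaller of $K$ and the number of singular values of $A(p)$ above $t$.
\STATE Let $W(z)$ be the leading $k\times k$ block of $A(z)$, and put $Z=A_{22}-A_{21}W^{-1}A_{12}$.
\STATE Return $Y(x)=0_{k\times k}\oplus\partial_{\{3,\dots,N\}}Z(p+yx)$, expressed in the original bases.
\end{algorithmic}
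\end{algorithm}

The output is again multilinear in $x$. Near $p$ we have $A-(0\oplus Z)=UV$, where $U$ consists of the first $k$ columns of $A$ and $V=W^{-1}[W\ A_{12}]$. The Leibniz rule gives
\[
A(x)-Y(x)=\sum_S\partial_SU(p+yx)\,\partial_{S^c}V(p+yx).
\]
The two factors are multilinear in $x_S$ and in $x_{S^c}$, respectively. Therefore
\begin{equation}\label{e:leib}
\pr(A-Y)\le qK .
\end{equation}

\subsection{Sampled projections}
List the subsets as $S_1,\dots,S_q$ in order of nondecreasing size. A matrix with row index $(i_1,i_S)$ and $r$ orthonormal columns can be read as the unfolding $U_{[S]}$ of an $I_1\times r$ matrix $U(x_S)$ of multilinear forms. It then has unfoldings $U_{[T]}$ for all $T\subseteq S$. Define linear maps on tensors by
\[
(\Pi A)_{[S]}=U_{[S]}U_{[S]}^HA_{[S]},\qquad
(\Pi^pA)(x)=U(x_S)\,U(p_S)^HA(p_S,x_{S^c}).
\]
Then $\Pi$ is an orthogonal projection, and it is the mean of $\Pi^p$ over Gaussian points $p$. The sampled map is useful because each slice of $\Pi^pA$ is a left multiple of a single slice of $A$. Its rank is therefore controlled even when $r$ is large.

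\begin{algorithm}[htbp]
\caption{Randomized projection sweep}\label{a:sweep}
\begin{algorithmic}[1]
\REQUIRE Complex tensors $Y_0$ and $G_0$, and thresholds $\tau_1<\dots<\tau_q$.
\FOR{$i=1,\dots,q$}
\STATE Let $U_i$ consist of the left singular vectors of $(G_{i-1})_{[S_i]}$ with singular values above $\tau_i$. Let $\Pi_i$ and $\Pi_i^p$ be the associated maps.
\STATE Draw a Gaussian point $p$. Put $G_i=G_{i-1}-\Pi_iG_{i-1}$ and $Y_i=Y_{i-1}-\Pi^p_iY_{i-1}$.
\ENDFOR
\STATE Return $Y_q$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{s:analysis}

Repeated Schur steps will make the leading singular values of the slices grow at most polynomially as their index decreases. Projection sweeps will then remove these values one scale at a time, starting from the largest.

\subsection{Auxiliary estimates}

\begin{proposition}\label{p:amp}
Let $K\ge0$ be an integer and let $g$ be a Gaussian point. If $\Prob\{\dist_\bullet(A(g),K)\le t\}\ge\theta>0$, then $s_\bullet(A,qK)\le C\theta^{-C}t$.
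\end{proposition}
See Appendix \ref{app:amp} for the proof.

\begin{lemma}\label{l:wick}
Let $U(x_S)$ be an $I_1\times r$ matrix of multilinear forms, and put $V(x_{S^c})=\E\,U(g_S)^HA(g_S,x_{S^c})$. Then
\begin{align}
\E\|U(g_S)^HA(g)-V(g_{S^c})\|_F^2&=\sum_{T\subsetneq S}\|U_{[T]}^HA_{[T]}\|_F^2,\label{e:var}\\
\E\|U(g_S)^HA(g)\|_F^2&\le q\|U\|_F^2\|A\|_2^2.\label{e:four}
\end{align}
\end{lemma}
\begin{proof}
For $n\in S$ write $\overline{g_n(i)}g_n(i')=\delta_{ii'}+\zeta_n(i,i')$. The variables $\zeta_n(i,i')$ are centered and orthonormal. Expand $U(g_S)^HA(g)$, and let $T$ be the set of modes in which $\delta_{ii'}$ is chosen. The terms for different $T$ are orthogonal. The term for $T$ has the entries of $U_{[T]}^HA_{[T]}$ as its coefficients in an orthonormal system, and the term for $T=S$ is $V$. Both claims follow.
\end{proof}

The next lemma is orthogonal matching pursuit. It holds for complex and for quaternion tensors, with the real inner product.

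\begin{lemma}\label{l:defl}
For a tensor $G$ and $\tau>0$ there are tensors $B_0=0,B_1,\dots,B_m$ with
\[
\pr(B_l)\le l,\qquad B_l\perp G-B_l,\qquad \|B_l\|_F^2\ge l\tau^2,\qquad \|G-B_m\|_2\le\tau .
\]
In particular $m\le\|G\|_F^2/\tau^2$.
\end{lemma}
\begin{proof}
If $\|G-B_l\|_2>\tau$, a leading singular pair of some unfolding gives a unit split term whose inner product with $G-B_l$ exceeds $\tau$. Let $B_{l+1}$ be the projection of $G$ onto the real span of all terms chosen so far. Then $\|B_{l+1}\|_F^2\ge\|B_l\|_F^2+\tau^2$.
\end{proof}

For a complex tensor, let
\[
D(A,\lambda)=\min\{\|A-F\|_F:\|F\|_2\le\lambda\}.
\]

\begin{lemma}\label{l:convex}
If $s_2(A,k)\le t$, then $D(A,t)\le D(A,\lambda)+\lambda\sqrt{qk}$ for every $\lambda>0$.
\end{lemma}
\begin{proof}
Let $P=P(g)$ project onto the $\lfloor k\rfloor$ leading right singular vectors of $A(g)$, or onto all of them if there are fewer. Let $Z$ be the tensor for which $Z(g)$ is the $L^2$ projection of $A(g)(\Id-P)$ onto the multilinear forms. Unit vectors $u,v$ indexed by $(i_1,i_S)$ and $(i_2,i_{S^c})$ define vectors of multilinear forms, and
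\[
u^HZ_{[S]}v=\E\,u(g_S)^HA(g)(\Id-P)\,v(\overline{g_{S^c}}).
\]
The two random vectors are independent and have mean square norm one. The Cauchy--Schwarz inequality gives $\|Z\|_2\le t$.

Let $F'$ be the point nearest to $A$ in the convex set $\{\|\cdot\|_2\le t\}$, and put $G'=A-F'$. Then $\operatorname{Re}\langle G',Z-F'\rangle\le0$, so
\[
\|G'\|_F^2\le\operatorname{Re}\langle G',A-Z\rangle
=\operatorname{Re}\E\tr\big(G'(g)^HA(g)P\big).
\]
Write $A=G+F$ with $\|G\|_F=D(A,\lambda)$ and $\|F\|_2\le\lambda$. The contribution of $G$ is at most $\|G'\|_F\|G\|_F$. By \eqref{e:four}, that of $F$ is at most
\[
\sqrt k\,\big(\E\|G'(g)^HF(g)\|_F^2\big)^{1/2}\le\lambda\sqrt{qk}\,\|G'\|_F .\qedhere
\]
\end{proof}

\subsection{Analysis of the Schur step}

\begin{proposition}\label{p:schur}
For $0<b\le1/2$ there is $M=M(d,b)\ge2$ with the following property. If $K\ge1$ is an integer, $t>0$ and $s_2(A,K)\le t$, then some outcome $Y$ of Algorithm \ref{a:schur} satisfies
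\[
\pr(A-Y)\le qK,\qquad s_2(Y,bK)\le Mt .
\]
\end{proposition}
\begin{proof}
The first bound is \eqref{e:leib}. For the second, scale so that $t=1$. Put $L=\lfloor bK/q\rfloor+1\le K$ and $\ell=qK+L$. For a matrix $X$ define
\begin{equation}\label{e:psi}
\Psi_m(X)=\sum_{i\le m}\log_+\sigma_i(X)=\max\log|\det(U^HXV)| .
\end{equation}
The maximum is over $U,V$ with the same number, at most $m$, of orthonormal columns. The empty determinant is $1$, and missing singular values are zero.

For $w\in\mathbb C^d$, let $N_n$ act as $\left(\begin{smallmatrix}0&1\\0&w_n\end{smallmatrix}\right)$ on the factor of $(\mathbb C^2)^{\otimes d}$ that belongs to mode $n$. Put $N_S=\prod_{n\in S}N_n$ and
\[
\mathbf M(w)=\sum_SN_S\otimes A(x_S,p_{S^c}).
\]
This is $A(p+yx)$ with the commuting matrices $N_n$ substituted for the $y_n$. We bound $\Psi_\ell(\mathbf M(0))$ from both sides.

\emph{Lower bound.} At $w=0$ we have $N_n^2=0$, and the substitution is a ring homomorphism on $\mathbb C[y]/(y_3^2,\dots,y_N^2)$. It sends $W(p+yx)$ to a block triangular submatrix $\mathbf W$ of $\mathbf M(0)$ with $q$ diagonal blocks $W(p)$. By the choice of $k$,
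\[
\log|\det\mathbf W|=q\Psi_K(A(p)).
\]
The Schur complement of $\mathbf W$ in $\mathbf M(0)$ is $\mathbf Z=\sum_SN_S\otimes\partial_SZ(p+yx)$. Its upper right block is $Y(x)$ without the zero padding. For $U,V$ with $i\le L$ orthonormal columns, $\det\mathbf W\cdot\det(U^H\mathbf ZV)$ is the determinant of a compression of $\mathbf M(0)$ of order $qk+i\le\ell$. Hence
\begin{equation}\label{e:low}
\Psi_L(Y(x))\le\Psi_\ell(\mathbf M(0))-q\Psi_K(A(p)).
\end{equation}

\emph{Upper bound.} The determinant that attains \eqref{e:psi} for $\mathbf M(0)$ extends to a polynomial in $w$. By Jensen's inequality in each variable, $\Psi_\ell(\mathbf M(0))$ is at most the mean of $\Psi_\ell(\mathbf M(w))$ over the torus $|w_n|=1$.

On the torus, the $n$th $2\times2$ matrix is diagonalized by $\left(\begin{smallmatrix}1&1\\0&w_n\end{smallmatrix}\right)$, whose condition number is below $3$. So $\mathbf M(w)$ is similar, with condition number at most $3^d$, to $\bigoplus_S2^{|S|/2}X_S$, where
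\[
X_S=2^{-|S|/2}A\big((p+wx)_S,p_{S^c}\big).
\]
Since $3\sqrt2<5$,
\[
\Psi_\ell(\mathbf M(w))\le\ell d\log5+\sum_S\big(\Psi_K(X_S)+\ell\log_+\sigma_{K+1}(X_S)\big).
\]
Let $p,x$ be independent Gaussian points. Each $X_S$ has the law of $A(g)$, and $\E\log_+\sigma_{K+1}(A(g))\le s_2(A,K)\le1$. Therefore
\begin{equation}\label{e:up}
\E\Psi_\ell(\mathbf M(0))\le q\,\E\Psi_K(A(g))+CK .
\end{equation}

\emph{Cancellation.} The finite term $q\,\E\Psi_K$ contains all the large singular values, and it cancels between \eqref{e:low} and \eqref{e:up}. So for some $p$, the mean over $x$ of the right side of \eqref{e:low} is at most $CK$. For this $p$,
\[
\E\log_+\sigma_L(Y(g))\le CK/L\le Cq/b .
\]
By Markov's inequality, $\dist_2(Y(g),L-1)\le e^{2Cq/b}$ with probability at least $1/2$. Proposition \ref{p:amp} completes the proof, because $q(L-1)\le bK$.
\end{proof}

\subsection{Analysis of the projection sweep}

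In the next proposition it is essential that $c$ does not depend on $\epsilon$.

\begin{proposition}\label{p:sweep}
There is $c=c(d)\ge2$, and for each $0<\epsilon\le2^{-q}$ there is $R=R(d,\epsilon)\ge1$, with the following property. Suppose that $k,\lambda,t>0$ and
\[
D(A,\lambda)\le\lambda\sqrt k,\qquad s_2(A,k)\le t\le\lambda/R .
\]
Then there is a tensor $Y$ with
\[
\pr(A-Y)\le Rk,\qquad D(Y,\epsilon\lambda)\le\epsilon\lambda\sqrt{ck},\qquad s_2(Y,ck)\le Rt .
\]
\end{proposition}
\begin{proof}
Scale so that $\lambda=1$, and put $\kappa=4qk$. Define $\tau_q=\epsilon/2$ and $\tau_{i-1}=\tau_i^3$. We will take $R\ge1/(\epsilon\tau_1)$, so that $t\le\epsilon\tau_1\le\epsilon/2$.

Lemma \ref{l:convex} gives $D(A,t)\le\sqrt\kappa$. Apply Lemma \ref{l:defl} with $\tau=1$ to the part that is small in the Frobenius norm. We obtain $Y_0=G_0+F$ with
\[
\pr(A-Y_0)\le\kappa,\qquad\|F\|_2\le t,\qquad\|G_0\|_F^2\le\kappa,\qquad\|G_0\|_2\le1 .
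\]
By \eqref{e:shift}, $s_2(Y_0,2\kappa)\le t$. Run Algorithm \ref{a:sweep}. We have $\|G_i\|_F^2\le\kappa$ for all $i$, so $U_i$ has $r_i\le\kappa/\tau_1^2$ columns.

\emph{The exact projections.} We claim that
\begin{equation}\label{e:reg}
\|G_i\|_2\le2^i,\qquad
\|(G_i)_{[S_j]}\|_2\le\tau_i\quad(j\le i),\qquad
\|(U_i)_{[T]}\|_2\le\tau_i^2\quad(T\subsetneq S_i).
\end{equation}
Argue by induction, and write $G=G_{i-1}$, $S=S_i$, $U=U_i$. By the SVD, $U_{[S]}=G_{[S]}X$ with $\|X\|_2\le1/\tau_i$. For $T\subsetneq S$, reshaping gives $U_{[T]}=G_{[T]}(\Id\otimes X)$. Such a $T$ precedes $S$ in the list, so $\|U_{[T]}\|_2\le\tau_{i-1}/\tau_i=\tau_i^2$.

Now let $T$ be arbitrary. Up to the ordering of indices,
\[
(\Pi_iG)_{[T]}=(U_{[T\cap S]}\otimes\Id_{T\setminus S})(\Id_{S\setminus T}\otimes V),
\qquad V=(U_{[S]}^H\otimes\Id_{T\setminus S})\,G_{[S\cup T]}.
\]
Hence $\|(\Pi_iG)_{[T]}\|_2\le2^{i-1}\|U_{[T\cap S]}\|_2\le2^{i-1}$, which proves the first claim. If $T=S_j$ with $j<i$, then $T\cap S\ne S$, and
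\[
\|(G_i)_{[T]}\|_2\le\tau_i^3+2^{i-1}\tau_i^2\le\tau_i .
\]
For $j=i$ the bound holds by construction. This proves \eqref{e:reg}.

Since $(U_i)_{[S_i]}$ is an isometry, Lemma \ref{l:wick} and \eqref{e:reg} give, for every tensor $B$,
\begin{equation}\label{e:samp}
\E_p\|(\Pi_i^p-\Pi_i)B\|_F^2\le q\epsilon^2\|B\|_F^2,\qquad
\E_p\|\Pi_i^pB\|_F^2\le qr_i\|B\|_2^2 .
\end{equation}

\emph{The choice of samples.} Suppose that the first $i-1$ samples have been fixed, and that $s_2(Y_{i-1},m)\le s$ for some $m\ge\kappa$. Put $\Delta_i=Y_i-G_i-F$, so that $\Delta_0=0$ and
\[
\Delta_i=(\Id-\Pi_i)\Delta_{i-1}+(\Pi_i-\Pi_i^p)(G_{i-1}+\Delta_{i-1})-\Pi_i^pF .
\]
By \eqref{e:samp}, together with $\sqrt q\,\epsilon\le1$ and $t\sqrt{r_i}\le\epsilon\sqrt\kappa$,
\[
(\E_p\|\Delta_i\|_F^2)^{1/2}\le2\|\Delta_{i-1}\|_F+2\epsilon\sqrt{q\kappa}.
\]
Write $Y_{i-1}(x)=L(x)+Z(x)$ with $\rank L(x)\le m$ and $\E\|Z(g)\|_2^2\le s^2$. The functions $L,Z$ need not be multilinear. By Markov's inequality, each of the following bounds fails with probability at most $1/4$:
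\begin{gather}
\|\Delta_i\|_F\le4\|\Delta_{i-1}\|_F+4\epsilon\sqrt{q\kappa},\label{e:delta}\\
\|U(p_S)\|_F^2\le4r_i,\qquad \E_g\|Z(p_S,g_{S^c})\|_2^2\le4s^2.\notag
\end{gather}
Fix $p$ for which all three hold. Then $Y_i(g)$ differs from
\[
Z(g)-U(g_S)U(p_S)^HZ(p_S,g_{S^c})
\]
by a matrix of rank at most $2m$. The second term has mean square Frobenius norm at most $16r_is^2$, since $\E\,U(g_S)^HU(g_S)=\Id$. By \eqref{e:sub},
\begin{equation}\label{e:count}
s_2(Y_i,3m)\le s+4s\sqrt{r_i/m}\le5s/\tau_1 .
\end{equation}

\emph{Conclusion.} Let $Y=Y_q$. By \eqref{e:reg}, $\|G_q+F\|_2\le\epsilon$. Iterating \eqref{e:delta} and \eqref{e:count} gives
\[
D(Y,\epsilon)\le\|\Delta_q\|_F\le4^{q+1}\epsilon\sqrt{q\kappa},\qquad
s_2(Y,2\cdot3^q\kappa)\le(5/\tau_1)^qt .
\]
Also $\pr(A-Y)\le\kappa+\sum_ir_i\le\kappa(1+q/\tau_1^2)$. So we may take $c=4^{2q+3}q^2$ and $R$ sufficiently large.
\end{proof}

\subsection{Proof of the stability theorem}

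\begin{proof}[Proof of Theorem \ref{t:core}]
In this proof constants may depend on $d$ and $\beta$. We begin with $\bullet=2$. By scaling it suffices to show that $s_2(A,K)\le1$ implies $\rho_2(A,(q+\beta)K)\le C$.

\emph{Step 1: polynomial growth.} Let $b=\beta/(4q)$, and let $M$ be given by Proposition \ref{p:schur}. Put $A_0=A$, $K_0=K$ and $K_{j+1}=\lfloor bK_j\rfloor$. The proposition yields tensors $A_j$ with
\[
s_2(A_j,K_j)\le M^j,\qquad \pr(A_j-A_{j+1})\le qK_j .
\]
Once $K_j=0$ we put $A_{j+1}=A_j$. Let $A'$ be the final tensor. Then $\pr(A_j-A')\le qb^jK/(1-b)$, and in particular
\begin{equation}\label{e:rank1}
\pr(A-A')\le(q+\beta/2)K .
\end{equation}
By \eqref{e:shift}, $s_2(A',3qb^jK)\le M^j$ for all $j\ge0$. With $\alpha=\log(1/b)/\log M$ and $K'=3qK/b$, it follows that
\begin{equation}\label{e:poly}
s_2(A',K't^{-\alpha})\le t\qquad\text{for all }t\ge1 .
\end{equation}

\emph{Step 2: a block of sweeps.} Let $c$ be as in Proposition \ref{p:sweep}. Choose $\epsilon\le2^{-q}$ with $\epsilon^{-\alpha}\ge2c$, let $R=R(d,\epsilon)$, and choose an integer $m$ with $2^m\ge4R$. Put
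\[
\Lambda=\epsilon^{-m},\qquad \Gamma=\Lambda^\alpha\ge4Rc^m,\qquad \nu=(\epsilon/R)^m .
\]
Suppose that $D(Y,\lambda)\le\lambda\sqrt k$ and $s_2(Y,k)\le\nu\lambda$. We can apply Proposition \ref{p:sweep} $m$ times, with parameters $(c^ik,\epsilon^i\lambda,R^i\nu\lambda)$ for $0\le i<m$, because $R^{i+1}\nu\le\epsilon^i$. This gives $Y'$ with
\begin{equation}\label{e:block}
\pr(Y-Y')\le Rc^mk\le\Gamma k/4,\qquad
D(Y',\lambda/\Lambda)\le(\lambda/\Lambda)\sqrt{\Gamma k}.
\end{equation}

\emph{Step 3: descent.} For $j\ge0$ put $\lambda_j=\Lambda^j/\nu$ and $k_j=2K'\Gamma^{-j}$. We claim that for every $j\ge0$ there is $Y_j$ with
\begin{equation}\label{e:inv}
\pr(A'-Y_j)\le k_j/2,\qquad D(Y_j,\lambda_j)\le\lambda_j\sqrt{k_j}.
\end{equation}
When $\lambda_j\ge\|A'\|_2$, take $Y_j=A'$. Suppose that \eqref{e:inv} holds for some $j\ge1$. By \eqref{e:poly}, $s_2(A',k_j/2)\le\Lambda^j$, so \eqref{e:shift} gives $s_2(Y_j,k_j)\le\nu\lambda_j$. Let $Y_{j-1}$ be the tensor given by \eqref{e:block}. Then
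\[
\pr(A'-Y_{j-1})\le k_j/2+\Gamma k_j/4\le k_{j-1}/2,
\]
and the second bound in \eqref{e:inv} also holds for $j-1$. This proves the claim.

Let $j$ be the least index with $k_j\le\beta K/3$. It depends only on $d$ and $\beta$. By \eqref{e:inv} and Lemma \ref{l:defl} with $\tau=\lambda_j$, we have $\rho_2(Y_j,k_j)\le2\lambda_j$. Together with \eqref{e:rank1} and \eqref{e:inv}, this gives $\rho_2(A,(q+\beta)K)\le2\lambda_j$.

\emph{Step 4: the Frobenius norm.} Let $f>s_F(A,K)$ and $\beta'=\beta/(q+2)$. By \eqref{e:sub}, $s_2(A,(1+\beta')K)<f/\sqrt{\beta'K}$. Apply the spectral case with $\beta'$ and $\lfloor(1+\beta')K\rfloor$. Since $(q+\beta')(1+\beta')\le q+\beta$, we obtain $A=B+E$ with
\[
\pr(B)\le(q+\beta)K,\qquad\|E\|_2\le Cf/\sqrt K .
\]
Let $L(g)$ be a best rank-$K$ approximation of $A(g)$, and let $P$ project onto the row space of $L(g)-B(g)$. Then $\rank P\le(q+2)K$ and $E(g)(\Id-P)=(A(g)-L(g))(\Id-P)$. By \eqref{e:four},
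\[
\|E\|_F^2\le f^2+\E\tr\big(E(g)^HE(g)P\big)
\le f^2+\sqrt{q(q+2)K}\,\|E\|_2\|E\|_F\le f^2+Cf\|E\|_F .
\]
Thus $\|E\|_F\le Cf$.
\end{proof}

\subsection{Proofs for quaternion tensors}

Let $\gamma(\dot a)$ be the real $4\times4$ matrix of left multiplication by $\dot a$. Applied entrywise to a quaternion matrix, $\gamma$ repeats each singular value four times. Identify $\mathbb H^{I_n}$ with $\mathbb R^{4I_n}$. The map $\xi\mapsto\gamma(\qA(\xi))$ is real multilinear. Let $A$ be its coefficient tensor, of size $4I_1\times\cdots\times4I_N$, regarded as a complex tensor. We call $A$ the \emph{lift} of $\qA$.

The lift consists of $4^N$ blocks. Each is a real component of $\qA$ up to sign, and all four components occur. Passing to a block increases neither $\pr$ nor the norms. Taking real parts does not increase the norms, and turns a complex split term into two real ones. Consequently
\begin{equation}\label{e:lift}
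\|A\|_\bullet\le4^N\|\qA\|_\bullet,\qquad \rho_\bullet(\qA,8r)\le4\rho_\bullet(A,r).
\end{equation}

\begin{lemma}\label{l:slice}
Let $a_n\in\mathbb H^{I_n}$ be fixed, let $z_n\in\mathbb H^{I_n}$ be independent uniform unit vectors, and let $\eta>0$. If $K\ge1$ is an integer and
\[
\Prob\{\dist_\bullet(\qA(a+\eta z),K)\le t\}\ge1/64,
\]
then $\rho_\bullet(\qA,CK)\le C\sqrt J\,\eta^{-d}t$.
\end{lemma}
\begin{proof}
With probability at least $1/64$ we have $\dist_\bullet(A(a+\eta z),4K)\le2t$. Let $z'$ be an independent copy of $z$. The alternating sum of $A(a+\eta(z_S,z'_{S^c}))$ over $S$ is $\eta^dA(z-z')$. By \eqref{e:box} and \eqref{e:sub},
\[
\dist_\bullet(A(z-z'),4qK)\le2q\eta^{-d}t
\]
with probability at least $\theta=64^{-q}$.

The directions $y_n$ of the vectors $z_n-z_n'$ are independent and uniform. Also $\Prob\{\|z_n-z_n'\|<u\}\le u$ for $0<u\le1$. Taking $u=\theta/(2d)$ gives $\dist_\bullet(A(y),4qK)\le C\eta^{-d}t$ with probability at least $\theta/2$.

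Multiply each $y_n$ by an independent radius to obtain a real standard Gaussian vector $h_n$. Each radius is at most $4\sqrt{I_n}$ with probability at least $3/4$. Next let $h'$ be an independent copy of $h$. Then $g=(h+\sqrt{-1}\,h')/\sqrt2$ is a Gaussian point, and $A(g)$ is a combination of the $q$ matrices $A(h_S,h'_{S^c})$ with coefficients of modulus at most one. A second use of \eqref{e:box} gives
\[
\Prob\{\dist_\bullet(A(g),4q^2K)\le C\sqrt J\,\eta^{-d}t\}\ge1/C .
\]
Now apply Proposition \ref{p:amp}, Theorem \ref{t:core} with $\beta=1$, and \eqref{e:lift}.
\end{proof}

\begin{proposition}\label{p:bl}
Let $\qZ_3,\dots,\qZ_N$ be independent Haar quaternion unitary matrices. For each $j=(j_3,\dots,j_N)$, let $\Omega_j$ be an event that depends only on row $j_n$ of each $\qZ_n$ and has probability at most $1/64$. Then the probability that at least $J/2$ of these events occur is at most $2^{-I}$.
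\end{proposition}
See Appendix \ref{app:bl} for the proof.

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:pert}]
Let $C$ be the constant of Lemma \ref{l:slice}. We may assume that $\rho=\rho_\bullet(\qA,CK)>0$. Put $t=\eta^d\rho/(2C\sqrt J)$. A row of a Haar matrix is a uniform unit vector, so by the lemma each event $\{\dist_\bullet(\widehat{\mathbf A}_j,K)\le t\}$ has probability below $1/64$. By Proposition \ref{p:bl}, with probability at least $1-2^{-I}$ more than half of these events fail. In that case
\[
e_\bullet(\qA,K;\qQ)^2\ge Jt^2/2=\eta^{2d}\rho^2/(8C^2).
\]
This proves Theorem \ref{t:pert}. Taking $\qQ_n^\circ=0$ and $\eta=1$, and adding Lemma \ref{l:easy}, proves Theorem \ref{t:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Put $f^2=\E\,e_F(\qA,K;\qQ)^2$ and $X_{\qA}=\sqrt J\,\qA(z)$, with $z$ as in Lemma \ref{l:slice}. All $J$ slices have the same law, so
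\[
\E\|X_{\qA}\|_F^2=\|\qA\|_F^2,\qquad\E\dist_F(X_{\qA},K)^2=f^2 .
\]
Write $\rho(r)=\rho_F(\qA,r)$. Markov's inequality and Lemma \ref{l:slice} give $\rho(r_0)\le Cf$ for an integer $r_0$ with $K\le r_0\le CK$. So we may assume that $f>0$.

We first transfer \eqref{e:four}. Let $F$ be the lift of a quaternion tensor $\qF$, and realize $z_n$ as the direction of $\operatorname{Re}g_n$. Since $\E\|\operatorname{Re}g_n\|\ge\sqrt{I_n}$, we have $\E[F(g)\mid z]=\mu F(z)$ with $\mu\ge\sqrt J$. The function $X\mapsto\|X^HX\|_F^2$ is convex, being the fourth power of a Schatten norm. Jensen's inequality, \eqref{e:four} and \eqref{e:lift} give
\begin{equation}\label{e:qfour}
\E\|X_{\qF}^HX_{\qF}\|_F^2\le C\|\qF\|_2^2\|\qF\|_F^2 .
\end{equation}

Let $r\ge K$ be an integer and let $\qA=\qB+\qE$ with $\pr(\qB)\le r$. Choose $\Delta>\|\qE\|_F^2-\rho(2r)^2$, and apply Lemma \ref{l:defl} to $\qE$ with $\tau^2=\Delta/r$. It stops in fewer than $r$ steps, since otherwise $\rho(2r)^2\le\|\qE\|_F^2-\Delta$. We obtain an orthogonal decomposition $\qE=\qG+\qF$ with $\|\qF\|_2\le\tau$ and $\|\qF\|_F\ge\rho(2r)$. In particular $\|\qG\|_F^2\le\Delta$.

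Define $P$ as in Step 4 above, using $X_{\qA}$ and $X_{\qB}$. Its rank is at most $Cr$ by Lemma \ref{l:easy}. By \eqref{e:qfour},
\[
\|\qE\|_F^2-f^2\le\E\|X_{\qE}P\|_F^2
\le2\|\qG\|_F^2+C\sqrt r\,\tau\|\qF\|_F\le C\sqrt\Delta\,\|\qE\|_F .
\]
Let $\|\qE\|_F$ tend to $\rho(r)$, and $\Delta$ to its lower bound. This gives
\[
\rho(r)^2-f^2\le C\rho(r)\big(\rho(r)^2-\rho(2r)^2\big)^{1/2}.
\]
The numbers $x_j=\rho(2^jr_0)^2/f^2-1$ are nonincreasing, and $\rho(2^jr_0)\le Cf$. While they are positive they satisfy $x_j^2\le C(x_j-x_{j+1})$, and hence $1/x_{j+1}\ge1/x_j+1/C$. Thus $x_j\le\delta$ for $j\ge C/\delta$.
\end{proof}

\section{Examples}\label{s:ex}

Three examples show which features of the theorems are necessary.

\begin{example}[Common subspaces do not suffice]
Let $N=4$, let all dimensions equal $n$, and let $\qA(:,:,i,j)=\mathbf e_i\mathbf e_j^T$. This is one split term with $S=\{3\}$, so its TQt-rank is at most $64$ under every transform. Consider any approximation with slices $UX_{ij}+Y_{ij}V^H$, where $U$ and $V$ have $r<n$ orthonormal columns. Its squared error is at least
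\[
\sum_{i,j}\|(\Id-UU^H)\mathbf e_i\mathbf e_j^T(\Id-VV^H)\|_F^2=(n-r)^2,
\]
whereas $\|\qA\|_F^2=n^2$. So the mixed unfoldings cannot be omitted.
\end{example}

\begin{example}[Exceptional transforms exist]
Let $N=3$ and $\qA(:,:,i)=\mathbf e_i\mathbf e_i^T$ for $i\le n$. Under the identity transform the TQt-rank is one. A tensor of partition rank $r$ has slices $UX_i+Y_iV^H$, where $U$ and $V$ are isometries with at most $r$ columns in total. With $P=UU^H$ and $P'=VV^H$, its squared error is at least $\sum_i(1-P_{ii})(1-P'_{ii})\ge n-r$. By Theorem \ref{t:main}, $e_F(\qA,K;\qQ)^2\ge(n-CK)/C^2$ outside a set of unitary transforms of measure at most $2^{-n}$. A well-chosen transform can therefore be far better than a typical one.
\end{example}

\begin{example}[The rank factor $2^d$ is optimal]\label{x:opt}
Let $L(x)=\sum_ix(i)L_i$ be the map $v\mapsto x\wedge v$ from $\bigwedge^p\mathbb C^{2p+1}$ to $\bigwedge^{p+1}\mathbb C^{2p+1}$. It is square of order $n=\binom{2p+1}{p}$ and has rank at most $n(p+1)/(2p+1)$. Its noncommutative rank is $n$ \cite{DM}. That is, $\sum_iY_i\otimes L_i$ is invertible for some matrices $Y_i$ of some order $m$.

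Let $A(x)=L(x_3)\otimes\cdots\otimes L(x_N)$. Then $s_\bullet(A,K)=0$ for $K=(n(p+1)/(2p+1))^d$. Substitute the $Y_i$ for the coordinates of each variable, using a separate factor of $(\mathbb C^m)^{\otimes d}$ for each mode. This linear operation sends $A$ to an invertible matrix of order $n^dm^d$, and it sends a split term to a matrix of rank at most $m^d$. Hence $\rho_\bullet(A,r)>0$ for $r<n^d$. Finally, $n^d/K\to2^d$ as $p\to\infty$.
\end{example}

\section{Conclusion}\label{s:concl}

The equivalence between the generic rank and the partition rank of a complex matrix of multilinear forms is stable under approximation, with constants that are independent of the dimensions and of the rank. For quaternion tensors of fixed order, this identifies the accuracy of the TQt-SVD under most unitary transforms, up to constant factors in rank and error. It also gives a lower bound on the error of every truncated tensor UTV decomposition under those transforms. We have not determined how the error constant must grow with $d$, and we have not given an efficient method for computing the transform-free approximation.

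\appendix
\section{Proof of Proposition \ref{p:amp}}\label{app:amp}

Let $O_\epsilon\phi(x)=\E\,\phi(\sqrt{1-\epsilon^2}\,g+\epsilon x)$ be the Ornstein--Uhlenbeck operator. These operators satisfy $O_\epsilon O_{\epsilon'}=O_{\epsilon\epsilon'}$, and $\|O_\epsilon\phi\|_{L^2}\le\epsilon\|\phi\|_{L^2}$ for centered $\phi$. Nelson's theorem \cite{Ne} states that $\|O_\epsilon\phi\|_{L^m}\le\|\phi\|_{L^2}$ when $m\ge2$ and $\epsilon\le(m-1)^{-1/2}$.

\begin{proof}
Let $\phi$ be the indicator of $\Omega=\{x:\dist_\bullet(A(x),K)\le t\}$, and take $m=2d+2$. The facts above give
\[
\|O_\epsilon\phi-\E\phi\|_{L^m}\le\epsilon\sqrt{m-1}\qquad(0<\epsilon<1).
\]
The bound is trivial when its right side exceeds one. Let $h(x)$ be the mean of $O_\epsilon\phi(wx)$ over the torus $|w_n|=1$. Gaussian measure is invariant under $x\mapsto wx$, so $h$ satisfies the same bound. Hence
\[
\Prob\{h(g)<\theta/2\}\le(C\epsilon/\theta)^m .
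\]

Suppose that $h(x)\ge\theta/2$. By Fubini's theorem there is a point $a$ such that the set of $w$ with $a+\epsilon wx\in\Omega$ has measure at least $\theta/2$ in the torus. Let $w,w'$ be independent and uniform on the torus. By \eqref{e:box}, all $q$ points $(w_S,w'_{S^c})$ lie in this set with probability at least $(\theta/2)^q$. Put $u=(\theta/2)^q/d$. Since $\Prob\{|w_n-w_n'|<u\}\le u/2$, we can choose such $w,w'$ with $|w_n-w_n'|\ge u$ for all $n$. By multilinearity,
\[
\sum_S(-1)^{|S^c|}A\big(a+\epsilon(w_S,w'_{S^c})x\big)=\epsilon^d\prod_n(w_n-w_n')\,A(x).
\]
So \eqref{e:sub} gives $\dist_\bullet(A(x),qK)\le qt(\epsilon u)^{-d}$. With $y=\epsilon^{-d}$, we have shown that
\[
\Prob\{\dist_\bullet(A(g),qK)>qtu^{-d}y\}\le(C/\theta)^my^{-2-2/d}\qquad(y>1).
\]
Integrating this tail bound proves the proposition.
\end{proof}

\section{Proof of Proposition \ref{p:bl}}\label{app:bl}

We use the heat flow argument of Carlen, Lieb and Loss \cite{CLL}. Its version for the rows of a real orthogonal matrix appears in \cite{BCLM}.

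\begin{proof}
Put $f_j=1+63\cdot\mathbf 1_{\Omega_j}$ and $\omega=I/(2J)$. We show that
\begin{equation}\label{e:bl}
\E\prod_jf_j^\omega\le\prod_j(\E f_j)^\omega .
\end{equation}
The product of the quaternion unitary groups is compact and connected. Its Lie algebra has an orthonormal basis in which each element belongs to one factor and is a skew-Hermitian matrix supported on at most two rows. Let $\mathsf D$ range over the corresponding derivatives along left multiplications. The Laplacian $\sum\mathsf D^2$ commutes with left multiplication. Hence the solution $u_j(s)$ of the heat equation with initial value $f_j$ depends on the same rows as $f_j$. It is smooth for $s>0$, lies between $1$ and $64$, and tends to $\E f_j$.

Put $\Phi=\prod_ju_j^\omega$. Integration by parts gives
\[
\frac{\mathrm d}{\mathrm ds}\E\Phi
=\omega\sum_{\mathsf D}\E\,\Phi\Big[\sum_j(\mathsf D\log u_j)^2
-\omega\Big(\sum_j\mathsf D\log u_j\Big)^2\Big].
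\]
If $\mathsf D$ belongs to mode $n$, at most $2J/I_n\le1/\omega$ of the functions $\mathsf D\log u_j$ are nonzero. So each bracket is nonnegative by the Cauchy--Schwarz inequality. Comparing the limits $s\to0$ and $s\to\infty$ proves \eqref{e:bl}.

The right side of \eqref{e:bl} is at most $2^{I/2}$. If at least $J/2$ of the events occur, then $\prod_jf_j^\omega\ge64^{I/4}=2^{3I/2}$. Markov's inequality gives the bound $2^{-I}$.
\end{proof}

\end{document}
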